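# Order of contact and the convergence rate of subspace corrections for generalized finite element systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study successive subspace corrections, with exact local solves, for the possibly singular systems of the generalized finite element method. The meshes are quasi-uniform and simplicial, the boundary conditions are natural, and the enrichment is a fixed space of analytic functions whose jets have constant rank and include all first order jets. With such a space we associate an integer $s\ge1$, its order of contact. Under an ellipticity condition, the nodal block Gauss–Seidel method has rate $1-\Theta(h^{2s})$, and the nested multigrid method with $L$ levels has rate $1-\Theta(Lh^{2s})$. We verify the condition and compute $s$ in one dimension, for the usual polynomial enrichments, and for four or more plane waves in the plane. For harmonic polynomials of degree $p\ge3$ in two or more dimensions, and for seven or more plane waves in the plane, we show that no subspaces with the locality of a V-cycle give uniform convergence.

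## 1. Introduction

The generalized finite element method (GFEM) multiplies the hat functions of a mesh by the elements of an enrichment space $\mathcal E$. Standard choices of $\mathcal E$ are polynomials, harmonic polynomials and plane waves; see Melenk and Babuška [7] and Strouboulis, Babuška and Copps [12]. The products are often linearly dependent, and the stiffness matrix is then only semidefinite.

Lee, Wu, Xu and Zikatanov [6] extended the convergence rate identity of [15] to semidefinite problems; see also Park and Xu [10]. The error operator of a subspace correction method satisfies $|E|_a^2=1-1/K$, with an explicit constant $K$. The authors of [6] name the GFEM as a source of such problems. Their application is the uniform convergence of multigrid for the Neumann problem with linear elements, which is the case $\mathcal E=\operatorname{span}\{1\}$. We ask what becomes of this theorem for other spaces. Which property of $\mathcal E$ determines $K$? When $K$ is large, can a better choice of local subspaces always repair it?

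Earlier work treats particular enrichments. Xu and Zikatanov [16] observed that standard multigrid is not uniform for a model GFEM, and proposed a uniform method for that model. For linear enrichment, Cho and Zikatanov [4] identified the null space with the rigid motions and constructed a uniform multilevel preconditioner. The connection with elasticity is developed by Brannick and Cho [3]. Tian, Yagawa and Terasaka [13] studied the linear dependence numerically. Babuška and Banerjee [2] proved a lower bound of order $h^{-4}$ for the diagonally scaled condition number in a one-dimensional example. We build on two of these ideas: the use of a Korn inequality, as in [3, 4], and slowly modulated test vectors, as in [2].

Our first result determines $K$ for a general class of enrichments. Consider the vector fields $g$ such that, at every point $z$, the function $(x-z)\cdot g(x)$ has contact of order $t$ with an element of $\mathcal E$. The fields that describe the null space have this property for every $t$. Let $s$ be the largest $t$ for which some other field has it. Under assumptions (E0)–(E2) of Section 2 (analyticity, constant rank and ellipticity), we prove
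$$K\simeq h^{-2s}\ \text{ for Gauss–Seidel},\qquad K\simeq h^{-2s}/L\ \text{ for the multigrid method of [6]}.$$
Thus the entire hierarchy of $L$ levels gains only a logarithm. Some values of $s$ are as follows.

| Enrichment in $\mathbb R^d$ | $s$ |
|---|---|
| polynomials of degree at most $p\ge1$ | $p$ |
| harmonic polynomials of degree at most $p\ge1$, $d\ge2$ | $p$ |
| polynomials of degree at most $p\ge1$ in each variable, $d\ge2$ | $p+1$ |
| $n\ge4$ plane waves with distinct directions, $d=2$ | $\lfloor n/2\rfloor$ |

Our second result answers the second question negatively. Let $\mathcal E$ consist of the harmonic polynomials of degree at most $p\ge3$, with $d\ge2$, or of at least $2p+1$ plane waves in the plane. Then $K\gtrsim h^{-2(p-2)}$ for *every* family of subspaces with bounded overlap on each scale and bounded total dimension on the large scales. For harmonic polynomials on a domain that is star-shaped with respect to a ball, the overlapping Schwarz method attains this exponent.

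We write $\|\cdot\|_{t,G}$ and $|\cdot|_{t,G}$ for the norm and seminorm of $H^t(G)$, omitting $G$ when it is the whole domain. The polynomials of degree at most $t$ form the space $\mathbb P_t$. Functions are complex valued, and the dot product is bilinear. The constants in $\lesssim$, $\gtrsim$ and $\simeq$ may depend on the domain, the equation, the space $\mathcal E$, the orders of derivatives and the regularity of the meshes. They never depend on $h$, $L$ or the number of sweeps.

Section 2 introduces the problem and the order of contact. Section 3 reduces the discrete energy to a problem for vector fields. The two results are proved in Sections 4 and 5, and Section 6 contains concluding remarks. The examples and the proof of a Korn inequality are in the appendices.

## 2. The discrete problem and the method of subspace corrections

Let $\Omega\subset\mathbb R^d$ be a bounded, connected, polyhedral Lipschitz domain. All meshes $\mathcal T_h$ are conforming, simplicial, shape regular and quasi-uniform. We denote the vertices by $x_i$, the hat functions by $\phi_i$, their supports by $\omega_i$ and their span by $S_h$. We assume:

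**(E0):** $\mathcal E$ is a finite dimensional space of real-analytic functions on a connected open set $U\supset\overline\Omega$. It contains a function $\rho$ without zeros in $\overline\Omega$.

A coefficient vector consists of one function $q_i\in\mathcal E$ for each vertex. We regard it as the element
$$v(y,x)=\sum_i\phi_i(y)q_i(x)$$
of $V_h=S_h\otimes\mathcal E$. Its *support* is the union of the $\omega_i$ with $q_i\ne0$. We use two traces on the diagonal:
$$\tau v(x)=v(x,x)=\sum_i\phi_iq_i,\qquad \sigma v(x)=\nabla_yv(y,x)\big|_{y=x}=\sum_iq_i\nabla\phi_i .$$
The first is the finite element function represented by $v$. For a fixed $\beta\ge0$, put
$$a(v,w)=(\nabla\tau v,\nabla\tau w)_0+\beta(\tau v,\tau w)_0,\qquad |v|_a^2=a(v,v).$$
For the pure Neumann problem, $\beta=0$, we require $\rho=1$. Let $\mathcal N$ be the null space of $a$. The problem is to solve $a(v,w)=\langle f,w\rangle$ for all $w\in V_h$, where $f$ vanishes on $\mathcal N$.

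### 2.1. The convergence rate identity

Let $V_h=W_1+\dots+W_J$, with repetitions allowed, and let $P_j$ be an $a$-orthogonal projection onto $W_j$. Exact corrections in these subspaces give the error operator $E=(I-P_J)\cdots(I-P_1)$. By [6, Corollary 4.1],
$$|E|_a^2=1-\frac1K,\qquad K=\sup_{|v|_a=1}\ \inf_{c\in\mathcal N}\ \inf_{\sum v_j=v+c}\ \sum_j\Big|P_j\sum_{l\ge j}v_l\Big|_a^2, \tag{2.1}$$
where $v_j\in W_j$. The complex case follows by applying the real identity to $\operatorname{Re}a$. Define $K_0$ in the same way, with $\sum_j|v_j|_a^2$ in place of the last sum. We recall a standard comparison.

**Lemma 2.1.** *One has $K\ge K_0/4$. Moreover, $K\le\Lambda^2K_0$ if, for all $v_j,w_j\in W_j$,*
$$\Big|\sum_j\sum_{l\ge j}a(v_l,w_j)\Big|^2\le\Lambda^2\sum_j|v_j|_a^2\sum_j|w_j|_a^2 .$$

*Proof.* For $w_j=P_j\sum_{l\ge j}v_l$ we have
$$2\operatorname{Re}\sum_ja(w_j,v_j)=\Big|\sum_jv_j\Big|_a^2+\sum_j|v_j|_a^2,\qquad \sum_j|w_j|_a^2=\sum_j\sum_{l\ge j}a(v_l,w_j).$$
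Apply the Cauchy–Schwarz inequality to the first identity and the hypothesis to the second. ∎

### 2.2. The order of contact

Let $j_z^tf\in\mathbb P_t$ be the Taylor polynomial of degree $t$ of $\xi\mapsto f(z+\xi)$. We assume:

**(E1):** For each $t$, the dimension of $j_z^t\mathcal E$ is independent of $z\in U$. Moreover, $j_z^1\mathcal E=\mathbb P_1$.

The first requirement is automatic for translation invariant spaces. Let $m$ be the least integer for which $j_z^m$ is injective on $\mathcal E$.

Fix inner products on $\mathcal E$ and $\mathbb P_t$, and let $\Pi_t(z)$ be the orthogonal projection of $\mathbb P_t$ onto the complement of $j_z^t\mathcal E$. By (E1), this projection and the pseudoinverse of $j_z^t:\mathcal E\to\mathbb P_t$ depend smoothly on $z$. Hence
$$(A_tg)(z)=\Pi_t(z)\,j_z^t\big((x-z)\cdot g(x)\big)=\Pi_t(z)\big[\xi\cdot j_z^{t-1}g\big],\qquad t\ge1,$$
defines a differential operator of order at most $t-1$ with smooth coefficients. Put
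$$\mathcal R_t=\{g\in C^\infty(\overline\Omega)^d:A_tg=0\},\qquad \mathcal R=\{g\in\mathcal E^d:x\cdot g\in\mathcal E\}.$$
Then $C^\infty(\overline\Omega)^d=\mathcal R_1\supset\mathcal R_2\supset\dots\supset\mathcal R$. The *order of contact* of $\mathcal E$ is
$$s=\max\{t:\mathcal R_t\ne\mathcal R\}. \tag{2.2}$$

**Lemma 2.2.** *Under (E0) and (E1), $\mathcal R_{m+2}=\mathcal R$. Hence $1\le s\le m+1$.*

*Proof.* Let $g\in\mathcal R_{m+2}$. For each $z\in\Omega$ there is a unique $q_z\in\mathcal E$, smooth in $z$, such that
$$F(z,x)=q_z(x)-(z-x)\cdot g(x)=O(|x-z|^{m+3}).$$
All derivatives of $F$ of total order at most $m+2$ vanish on the diagonal. Thus $\partial_{z_k}\partial_{z_l}q_z\in\mathcal E$ has zero $m$-jet at $z$, and so is zero. It follows that $q_z=q+z\cdot G$ with $q\in\mathcal E$ and $G\in\mathcal E^d$. On the diagonal, the equations $\nabla_zF=0$ and $F=0$ give $g=G$ and $x\cdot g=-q$. ∎

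Our lower bounds on $K$ require no ellipticity. For the upper bounds we assume:

**(E2):** $(\eta\cdot\xi)(\zeta\cdot\xi)^s\notin j_z^{s+1}\mathcal E$ for all $z\in\overline\Omega$ and all nonzero $\zeta,\eta\in\mathbb C^d$.

This is automatic if $s\ge m$, because $j_z^{s+1}\mathcal E$ then contains no nonzero homogeneous polynomial of degree $s+1$. It also holds for every polynomial space that contains $\mathbb P_1$ and is invariant under translations and dilations (Example A.1).

## 3. Reduction to a problem for vector fields

We assume (E0) and (E1) throughout this section. The first lemma supplies inverse inequalities.

**Lemma 3.1.** *Let $\mathcal F$ be a finite dimensional space of analytic functions on $U$, and fix $c,C>0$ and $t\ge0$. If $B\subset\Omega$ is a ball with center $z$ and radius $ch$, then*
$$|D^tf(x)|\lesssim h^{-t-d/2}\|f\|_{0,B}\qquad(f\in\mathcal F,\ x\in\overline\Omega,\ |x-z|\le Ch).$$

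*Proof.* Fix a norm on $\mathcal F$. By analyticity and compactness, there is $\mu\ge t$ such that $\|f\|\lesssim|j_z^\mu f|$ uniformly in $z\in\overline\Omega$. The Taylor polynomial $\pi$ of degree $\mu$ at $z$ satisfies the asserted inequality by scaling. In particular, $\|f\|\lesssim h^{-\mu-d/2}\|\pi\|_{0,B}$. For small $h$, therefore,
$$|D^t(f-\pi)(x)|\lesssim h^{\mu+1-t}\|f\|\lesssim h^{1-t-d/2}\|\pi\|_{0,B}.$$
The same estimate with $t=0$ gives $\|\pi\|_{0,B}\le2\|f\|_{0,B}$, and the claim follows. If $h$ is bounded below, compactness gives $\|f\|\lesssim\|f\|_{0,B}$ directly. ∎

We apply the lemma to the span of the products of $\mathbb P_1$ with $\mathcal E$ and their first derivatives.

For $v\in V_h$ and $T\in\mathcal T_h$, let $v_T$ be the function that is affine in $y$ and agrees with $v$ for $y\in T$. Then
$$v_T(y,x)=u_T(x)+(y-x)\cdot G_T(x),\qquad G_T\in\mathcal E^d, \tag{3.1}$$
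and $u_T=\tau v$, $G_T=\sigma v$ on $T$. Define
$$[v]_h^2=h^{-2}\|\tau v\|_0^2+\|\sigma v\|_0^2 .$$
Lemma 3.1 gives $\|\tau v\|_1\lesssim h^{-1}\|\tau v\|_0\le[v]_h$.

**Lemma 3.2.** *For $v=\sum_i\phi_i\otimes q_i$ and $u=\tau v$,*
$$\sum_i|\phi_i\otimes q_i|_a^2\simeq h^{-2}\sum_i\|q_i\|_{0,\omega_i}^2\simeq[v]_h^2 . \tag{3.2}$$
*If $T$ and $T'$ share a face, then*
$$\|G_T-G_{T'}\|_{0,T}\lesssim|u|_{1,T\cup T'} . \tag{3.3}$$
*The null space $\mathcal N$ consists of the functions $\alpha+(y-x)\cdot g(x)$ with $g\in\mathcal R$ and $\alpha\in\mathbb C$, where $\alpha=0$ if $\beta>0$. In particular, $\sigma\mathcal N=\mathcal R$.*

*Proof.* Let $\ell$ be a barycentric coordinate of $T$. It vanishes on a face and is bounded below on a ball in $T$ of radius comparable to $h$. The Friedrichs inequality and Lemma 3.1 give
$$|\ell q|_{1,T}\simeq h^{-1}\|q\|_{0,T}\qquad(q\in\mathcal E). \tag{3.4}$$
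This proves the first equivalence in (3.2). The second follows from the definitions of $\tau$ and $\sigma$ and from the identity $q_i=\tau v+(x_i-x)\cdot\sigma v$ on $\omega_i$.

If $\ell$ vanishes on the common face of $T$ and $T'$, then $v_T-v_{T'}=\ell(y)q(x)$ for some $q\in\mathcal E$. Hence
$$u_T-u_{T'}=\ell q,\qquad G_T-G_{T'}=q\nabla\ell .$$
Now (3.3) follows from (3.4) and the bound $|u_{T'}|_{1,T}\lesssim|u|_{1,T'}$ of Lemma 3.1.

Finally, if $v\in\mathcal N$, then $u$ is a constant $\alpha$, and by (3.3) all $G_T$ equal one field $g$. Setting $y=0$ in (3.1) shows that $g\in\mathcal R$. The converse is immediate. ∎

We next replace $\sigma v$ by a smooth field.

**Lemma 3.3.** *For each $v\in V_h$ there is $g\in C^\infty(\overline\Omega)^d$, supported within distance $O(h)$ of the support of $v$, such that for every $t\ge0$*
$$\sum_T\|g-G_T\|_{t,T}^2\lesssim h^{-2t}|\tau v|_1^2,\qquad \|A_{t+1}g\|_0\lesssim h^{-t}\|\tau v\|_1 . \tag{3.5}$$

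*Proof.* The sets $\{\phi_i\ge1/(d+1)\}$ cover $\overline\Omega$, and each has distance $\gtrsim h$ from the corresponding set $\{x\in\overline\Omega:\phi_i=0\}$. Mollification and normalization therefore give a smooth partition of unity $\{\psi_i\}$ on $\overline\Omega$, with $\psi_i=0$ where $\phi_i=0$ and $|D^t\psi_i|\lesssim h^{-t}$.

Choose a simplex $T(i)$ containing $x_i$, and set $g=\sum_i\psi_iG_{T(i)}$. On $T$,
$$g-G_T=\sum_{x_i\in T}\psi_i(G_{T(i)}-G_T).$$
Since $\Omega$ is Lipschitz, any two simplices of $\omega_i$ are joined within $\omega_i$ by a bounded chain of face neighbors. The first estimate follows from (3.3) and Lemma 3.1.

Let $\alpha$ be the mean of $u_T/\rho$ on $T$. By (3.1), the function $(x-z)\cdot G_T$ differs from $u_T-\alpha\rho$ by an element of $\mathcal E$. Lemma 3.1 and the Poincaré inequality give
$$\|A_{t+1}G_T\|_{0,T}\lesssim h^{-t-1}\|u_T-\alpha\rho\|_{0,T}\lesssim h^{-t}\|u_T\|_{1,T}.$$
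Together with the first estimate, this proves the second. ∎

The following Korn inequality is proved in Appendix B.

**Lemma 3.4.** *Under (E2), every $g\in H^s(\Omega)^d$ satisfies*
$$\inf_{g_*\in\mathcal R}\|g-g_*\|_s\lesssim\|A_{s+1}g\|_0 .$$

**Corollary 3.5.** *Under (E2), for each $v\in V_h$ there are $\tilde v\in v+\mathcal N$ and $g\in C^\infty(\overline\Omega)^d$ with*
$$\|\tau\tilde v\|_1+\|\sigma\tilde v-g\|_0+h\|A_2g\|_0+h^s\|g\|_s\lesssim|v|_a . \tag{3.6}$$

*Proof.* After subtracting a constant if $\beta=0$, we have $\|\tau v\|_1\lesssim|v|_a$. Apply Lemma 3.4 to the field of Lemma 3.3. Subtract the minimizing $g_*$ from that field, and subtract $(y-x)\cdot g_*(x)$ from $v$. ∎

We also need to pass from a field $g\in L^2(\Omega)^d$ to a coefficient vector. Let $q_i$ be the $L^2(\omega_i)$ projection of $(x_i-x)\cdot g$ onto $\mathcal E$, and put
$$R_hg=\sum_i\phi_i\otimes q_i,\qquad e_i=q_i-(x_i-x)\cdot g,\qquad \delta_h(g)^2=h^{-2}\sum_i\|e_i\|_{0,\omega_i}^2 .$$

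**Lemma 3.6.** *One has*
$$[R_hg]_h\lesssim\|g\|_0,\qquad \|\tau R_hg\|_1+\|\sigma R_hg-g\|_0\lesssim\delta_h(g). \tag{3.7}$$
*Moreover, $\delta_h(g)\lesssim h\|g\|_1$ for $g\in H^1(\Omega)^d$, and $\delta_h(g)\lesssim h^t\|g\|_{C^{t+1}}$ for $g\in\mathcal R_t$.*

*Proof.* The first bound follows from (3.2). Since the hat functions reproduce affine functions,
$$\tau R_hg=\sum_i\phi_ie_i,\qquad \sigma R_hg-g=\sum_ie_i\nabla\phi_i .$$
This and the inverse inequality give the second bound.

If $g\in\mathcal R_t$, there is $q\in\mathcal E$ with the same $t$-jet at $x_i$ as $(x_i-x)\cdot g$. By (E1), we may choose it with norm $\lesssim\|g\|_{C^t}$. Taylor's formula bounds the difference on $\omega_i$ by $Ch^{t+1}\|g\|_{C^{t+1}}$, which proves the last assertion. For $g\in H^1(\Omega)^d$, apply this local estimate with $t=1$ to the mean of $g$ on $\omega_i$, and use the Poincaré inequality. ∎

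Finally, let $Q_h$ be the $L^2$ projection onto $S_h$.

**Lemma 3.7.** *For $r\in V_h$, the function $w=Q_h(\tau r/\rho)$ satisfies*
$$\|w\|_1+[r-w\otimes\rho]_h\lesssim\|\tau r\|_1+\|\sigma r\|_0 .$$

*Proof.* The two traces of $r-w\otimes\rho$ are $\rho(\tau r/\rho-w)$ and $\sigma r-\rho\nabla w$. Use the approximation property and the $H^1$ stability of $Q_h$. ∎

## 4. Convergence rates of the Gauss–Seidel and multigrid methods

Let $\mathcal T_1,\dots,\mathcal T_L$ be nested meshes with sizes $h_1,\dots,h_L=h$. We write $V_k$ and $R_k$ for $V_{h_k}$ and $R_{h_k}$. Then $V_1\subset\dots\subset V_L$, and the maps $\tau$ and $\sigma$ do not depend on the level.

A *sweep* on level $k$ makes one exact correction in each nodal space $\phi_k^i\otimes\mathcal E$, in any order. The first theorem shows that a sweep on a coarse level is worth no more than a sweep on the finest level.

**Theorem 4.1.** *Assume (E0) and (E1). Any method consisting of $M$ sweeps on arbitrary levels, including the finest, satisfies*
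$$K\gtrsim h^{-2s}/M .$$

*Proof.* Since $K\ge1$, we may assume that $h$ is small. Fix $g\in\mathcal R_s\setminus\mathcal R$ and let $v=R_hg$. By Lemmas 3.2 and 3.6, $|v|_a\lesssim h^s$, while for every $c\in\mathcal N$
$$\|\sigma(v+c)\|_0\ge\operatorname{dist}_{L^2}(g,\mathcal R)-Ch^s\gtrsim1 .$$
In particular, $v\notin\mathcal N$. Given a decomposition $v+c=\sum_jv_j$, let $v^{(\nu)}$ be the sum of the terms belonging to sweep $\nu$. Applying (3.2) on the level of each sweep gives
$$\sum_j|v_j|_a^2\gtrsim\sum_{\nu=1}^M\|\sigma v^{(\nu)}\|_0^2\ge\frac1M\|\sigma(v+c)\|_0^2\gtrsim\frac{h^{-2s}}M|v|_a^2 .$$
Lemma 2.1 completes the proof. ∎

**Theorem 4.2.** *Assume (E0)–(E2). The block Gauss–Seidel method, consisting of one sweep on $\mathcal T_h$, satisfies*
$$K\simeq K_0\simeq h^{-2s}.$$

*Proof.* Finite overlap gives $\Lambda\lesssim1$ in Lemma 2.1, so $K\simeq K_0$. Since $s\ge1$, (3.6) gives $[\tilde v]_h\lesssim h^{-s}|v|_a$. Hence $K_0\lesssim h^{-2s}$ by (3.2). The lower bound is Theorem 4.1 with $M=1$. ∎

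Here $1/K_0$ is the smallest positive eigenvalue of the stiffness matrix scaled by its diagonal blocks. The largest eigenvalue is of order one, so the effective condition number is of order $h^{-2s}$.

No other bases of the nodal spaces improve this order. In any such bases, $\sum_j|v_j|_a^2$ is at most the largest eigenvalue times the squared Euclidean norm of the coefficients. The effective condition number is therefore at least $K_0$.

We now turn to the multigrid method of [6, Section 5].

**Theorem 4.3.** *Assume (E0)–(E2), and let $h_k\simeq\gamma^k$ with fixed $\gamma\in(0,1)$. The method consisting of one sweep on each of the levels $1,\dots,L$ satisfies*
$$K\simeq h^{-2s}/L .$$

*Proof.* Theorem 4.1 gives the lower bound.

For the upper bound, let $w\in V_k$ and $v\in V_l$ with $k<l$. Integration by parts on $T\in\mathcal T_k$ and Lemma 3.1 give
$$|(\nabla\tau v,\nabla\tau w)_{0,T}|\lesssim\big(h_k^{-1}+h_k^{-1/2}h_l^{-1/2}\big)\|\tau v\|_{0,T}\,|\tau w|_{1,T}.$$
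Consequently,
$$|a(v,w)|\lesssim\gamma^{(l-k)/2}[v]_{h_l}[w]_{h_k}.$$
Together with (3.2) and finite overlap within each level, this gives $\Lambda\lesssim1$. It remains to bound $K_0$.

Given $v\in V_h$, take $\tilde v$ and $g$ from Corollary 3.5. We distribute $g$ equally among the levels, and put
$$r=\tilde v-\frac1L\sum_{k=1}^LR_kg .$$
By (3.6) and Lemma 3.6,
$$\|\tau r\|_1+\|\sigma r\|_0\lesssim|v|_a+\frac1L\sum_kh_k\|g\|_1\lesssim|v|_a+\frac1L\|g\|_1 .$$
Take $w\in S_h$ from Lemma 3.7. The standard multilevel splitting for linear elements [9, 14] gives $w=\sum_kw_k$, with $w_k\in S_{h_k}$ and $\sum_kh_k^{-2}\|w_k\|_0^2\lesssim\|w\|_1^2$.

Set $v_k=L^{-1}R_kg+w_k\otimes\rho$, and add $r-w\otimes\rho$ to $v_L$. Then $\sum_kv_k=\tilde v$, and
$$\sum_k[v_k]_{h_k}^2\lesssim\frac1L\|g\|_0^2+|v|_a^2+\frac1{L^2}\|g\|_1^2\lesssim\Big(\frac{h^{-2s}}L+1\Big)|v|_a^2 .$$
Since $L\lesssim h^{-2s}$, the result follows from (3.2). ∎

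## 5. Arbitrary local subspaces for Trefftz enrichments

Theorem 4.1 concerns the nested GFEM spaces. For linear enrichment, other multilevel spaces give a uniform preconditioner [4]. We now show that no local repair is possible when $\mathcal E$ contains sufficiently many solutions of the Laplace or Helmholtz equation, and nothing else. Let $d\ge2$, and assume:

**(T$_p$):** For some constant $\lambda$, every $f\in\mathcal E$ satisfies $\Delta f=\lambda f$. For each $z\in\overline\Omega$, the space $j_z^p\mathcal E$ contains the $p$-jet of every local solution of this equation.

This holds for the harmonic polynomials of degree at most $p$, and for $n\ge2p+1$ plane waves in the plane (Example A.2). We have
$$(\Delta-\lambda)\big((x-z)\cdot g\big)=2\operatorname{div}g+(x-z)\cdot(\Delta-\lambda)g .$$
Hence (T$_p$) implies that $\mathcal R_p$ contains the infinite dimensional span of the fields
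$$\eta\,e^{\zeta\cdot x},\qquad \zeta\cdot\zeta=\lambda,\quad\eta\cdot\zeta=0. \tag{5.1}$$

Fix $H_0>0$ such that $\Omega$ contains a ball of radius $2H_0$. Let $V_h=W_1+\dots+W_J$ be any decomposition. Write $\Omega_j$ for the union of the supports of the elements of $W_j$, and $H_j$ for its diameter. We impose two conditions.

**(L1):** The spaces $W_j$ with $H_j>H_0$ span a space of dimension at most $n_0$.

**(L2):** For some $\Theta\ge1$ and all $x\in\Omega$,
$$\sum_{j:\ H_j\le H_0,\ x\in\Omega_j}H_j^4\le\Theta .$$

Both $n_0$ and $\Theta$ are independent of $h$ for a V-cycle with subspaces of bounded dimension and bounded overlap on each dyadic scale, however these subspaces are constructed. The same is true for a Schwarz method with fixed small subdomains and any coarse space of bounded dimension.

**Theorem 5.1.** *Let $d\ge2$ and $p\ge3$, and assume (E0), (E1) and (T$_p$). Every decomposition satisfying (L1) and (L2) has*
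$$K\ge c\,h^{-2(p-2)}/\Theta .$$
*The constant $c>0$ may depend on $n_0$ and $H_0$, but not on $h$, $\Theta$ or the subspaces.*

*Proof.* Again we may assume that $h$ is small. Let $B$ be the ball of radius $H_0/2$ concentric with the given ball. Let $I$ be the set of indices $j$ such that $H_j\le H_0$ and $\Omega_j$ meets $B$. We first show that
$$\|\sigma w\|_0\lesssim(H_j/h)^2|w|_a\qquad(w\in W_j,\ j\in I). \tag{5.2}$$
The field $f$ assigned to $w$ by Lemma 3.3 has compact support in $\Omega$. Since $H_j\gtrsim h$, this support has diameter $\lesssim H_j$. Each $G_T$ is annihilated by $\Delta-\lambda$, so (3.5) gives
$$\|(\Delta-\lambda)f\|_0\lesssim h^{-2}|w|_a,\qquad\|\sigma w-f\|_0\lesssim|w|_a .$$
Compact support also implies $\|f\|_0\lesssim H_j^2\|(\Delta-\lambda)f\|_0$. For small $H_j$ this follows from the Friedrichs inequality. Otherwise it follows by convolution with a locally integrable fundamental solution. This proves (5.2).

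Fix a space $Z$ of dimension $n_0+\dim\mathcal R+1$ spanned by fields (5.1). By analyticity, $\|\cdot\|_{0,B}$ is a norm on $Z$. By (L1), there is $g\in Z$ with $\|g\|_{0,B}=1$ that is orthogonal in $L^2(B)^d$ to $\mathcal R$ and to every $\sigma W_j$ with $H_j>H_0$. Put $v=R_hg$. All norms on $Z$ are equivalent, so Lemma 3.6 gives
$$|v|_a+\|\sigma v-g\|_0\lesssim h^p .$$

Let $v+c=\sum_jv_j$ with $c\in\mathcal N$ and $v_j\in W_j$. The choice of $g$ gives
$$\frac12\le|(\sigma v,g)_{0,B}|=\Big|\Big(\sum_{j\in I}\sigma v_j,\ g\Big)_{0,B}\Big|\le\Big\|\sum_{j\in I}\sigma v_j\Big\|_0 .$$
The first inequality also shows that $v\notin\mathcal N$. The pointwise Cauchy–Schwarz inequality, (L2) and (5.2) now yield
$$\frac14\le\Theta\sum_{j\in I}H_j^{-4}\|\sigma v_j\|_0^2\lesssim\Theta h^{-4}\sum_j|v_j|_a^2 .$$
Thus $K_0\gtrsim h^{4-2p}/\Theta$, and Lemma 2.1 applies. ∎

The exponent cannot be improved.

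**Theorem 5.2.** *Let $d\ge2$, let $\mathcal E$ be the harmonic polynomials of degree at most $p\ge3$, and let $\Omega$ be star-shaped with respect to a ball. Fix an open cover $O_1,\dots,O_J$ of $\overline\Omega$ with $\operatorname{diam}O_j<H_0$, and put $W_j=\sum_{x_i\in O_j}\phi_i\otimes\mathcal E$. For small $h$, this overlapping Schwarz method satisfies*
$$K\simeq h^{-2(p-2)} .$$

*Proof.* The lower bound is Theorem 5.1. Since $\Lambda\le J$, it suffices to bound $K_0$ from above.

By Example A.1, (E2) holds with $s=p$. Let $|v|_a=1$, and take $\tilde v$ and $g$ from Corollary 3.5. The Laplacian in $\xi$ annihilates $j_z^2\mathcal E$ and takes $\xi\cdot j_z^1g$ to $2\operatorname{div}g(z)$. Hence
$$\|\operatorname{div}g\|_0\lesssim\|A_2g\|_0\lesssim h^{-1}.$$
On such a domain, the regularized Poincaré operators [5] give $g=g'+\operatorname{div}\Psi$, where $\Psi$ is a skew-symmetric matrix field and
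$$\|g'\|_1\lesssim\|\operatorname{div}g\|_0\lesssim h^{-1},\qquad\|\Psi\|_3\lesssim\|g\|_2\lesssim h^{-p}.$$

Every divergence free $f\in H^2(\Omega)^d$ satisfies $\delta_h(f)\lesssim h^2|f|_2$. Indeed, let $f_i$ be the affine field with the same mean and mean gradient as $f$ on $\omega_i$. It is divergence free, so $(x_i-x)\cdot f_i\in\mathcal E$, and $\|f-f_i\|_{0,\omega_i}\lesssim h^2|f|_{2,\omega_i}$.

Choose $\theta_j\in C_0^\infty(O_j)$ with sum one on $\overline\Omega$, and put $g_j=\theta_jg'+\operatorname{div}(\theta_j\Psi)$. The second term is divergence free. Thus
$$\sum_jg_j=g,\qquad R_hg_j\in W_j,\qquad |R_hg_j|_a\lesssim\delta_h(g_j)\lesssim h^{2-p}.$$
By (3.6), (3.7) and Lemma 3.7, we can write $\tilde v-R_hg=w\otimes1+r$ with $\|w\|_1+[r]_h\lesssim h^{2-p}$.

Multiplying the coefficient at each $x_i$ by $\theta_j(x_i)$ is a bounded operation on $(V_h,[\cdot]_h)$ and on $(S_h,\|\cdot\|_1)$. It therefore splits this remainder into elements of the $W_j$ with energy seminorm $\lesssim h^{2-p}$. Hence $K_0\lesssim h^{4-2p}$. ∎

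## 6. Concluding remarks

Under (E0)–(E2), one integer determines the conditioning of the GFEM system and the rates of the Gauss–Seidel and nested multigrid methods. For Trefftz enrichments of degree at least three, the fields (5.1) also rule out uniform convergence for every local multilevel method in the sense of Section 5.

We do not know the exact order of $K$ when (E2) fails. The lower bounds remain valid. The upper bounds of Theorems 4.2 and 4.3 hold with $\max\{s,m\}$ in place of $s$, because Appendix B applies at that order.

We have not treated enrichments that are singular in $\overline\Omega$, essential boundary conditions, or the indefinite Helmholtz form. Theorem 5.1 leaves room for coarse spaces whose dimension grows as $h\to0$. The least sufficient growth remains to be determined.

## Appendix A. Computation of the order of contact

**Example A.1 (Polynomials).** Let $\mathcal E\supset\mathbb P_1$ be a finite dimensional polynomial space that is invariant under translations and dilations. Then $j_z^t\mathcal E=\mathcal E\cap\mathbb P_t$, so (E0) and (E1) hold.

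Suppose that $(\eta\cdot\xi)(\zeta\cdot\xi)^s\in\mathcal E$ with $\zeta,\eta\ne0$. Choose a direction $e$ with $e\cdot\zeta=1$, and with $e\cdot\eta=0$ unless $\eta$ is parallel to $\zeta$. Differentiating along $e$ shows that $(\eta\cdot\xi)(\zeta\cdot\xi)^k\in\mathcal E$ for $0\le k\le s$. Then $\eta(\zeta\cdot x)^l\in\mathcal R_{s+1}=\mathcal R$ for all $l$. This is impossible, since $\mathcal R$ has finite dimension. Thus (E2) holds.

If $\mathcal E\subset\mathbb P_p$, then $s\le p$. To see this, let $g\in\mathcal R_{p+1}$. Then $F(z,\xi)=(\xi\cdot\nabla)^p(\xi\cdot g)(z)$ vanishes identically, and
$$(\xi\cdot\nabla)^{p+1}g_k=(\xi\cdot\nabla)\partial_{\xi_k}F-p\,\partial_{z_k}F=0 .$$
So $g\in\mathbb P_p^d$. The function $(x-z)\cdot g$ equals its Taylor polynomial of degree $p+1$, and hence belongs to $\mathcal E$ for every $z\in\Omega$. Therefore $g\in\mathcal R$.

For $\mathcal E=\mathbb P_p$, the space $\mathcal R_p$ contains all smooth fields. For harmonic polynomials of degree at most $p$ and $d\ge2$, it contains the fields (5.1). In both cases $s=p$.

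Now let $\mathcal E$ be the polynomials of degree at most $p$ in each variable, with $d\ge2$. The coefficients of $\xi_k^{p+1}$ show that
$$\mathcal R_{p+1}=\{g:\partial_k^pg_k=0\text{ for all }k\},$$
which is infinite dimensional. For $g\in\mathcal R_{p+2}$, the coefficients of $\xi_k^{p+1}\xi_l$ give in addition $\partial_k^{p+1}g_l=0$ for $l\ne k$. These equations imply $g\in\mathcal R$, so $s=p+1$. For this space and for $\mathbb P_p$, the space $\mathcal R$ is the corresponding local space of Nédélec [8].

**Example A.2 (Plane waves).** Let $d=2$, $\beta>0$, $\kappa>0$ and $Q(\zeta)=\zeta\cdot\zeta+\kappa^2$. The conic $\Gamma=\{Q=0\}\subset\mathbb C^2$ is parametrized by
$$\zeta(w)=\tfrac{i\kappa}2\big(w+w^{-1},\,-i(w-w^{-1})\big),\qquad w\ne0 .$$
Let $w_1,\dots,w_n$ be distinct points of the unit circle, with $n\ge4$. Let $\mathcal E$ be spanned by the plane waves $e^{\zeta(w_l)\cdot x}$. Linear independence of exponential monomials gives $\mathcal R=\{0\}$.

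Let $I_t$ consist of the polynomials in $\mathbb P_t$ that vanish at every $\zeta(w_l)$. By duality, $j_z^tf\in j_z^t\mathcal E$ exactly when $P(\nabla)f(z)=0$ for all $P\in I_t$. Hence
$$\mathcal R_t=\Big\{g:\sum_k(\partial_kP)(\nabla)g_k=0\text{ for all }P\in I_t\Big\}. \tag{A.1}$$
The restrictions of $\mathbb P_t$ to $\Gamma$ are spanned by $w^{-t},\dots,w^t$. Therefore $\dim j_z^t\mathcal E=\min\{n,2t+1\}$. So (E0) and (E1) hold, and $m=\lfloor n/2\rfloor$. If $n\ge2p+1$, every element of $I_p$ vanishes on $\Gamma$ and is divisible by $Q$. This gives (T$_p$) with $\lambda=-\kappa^2$.

Put $W(w)=\prod_l(w-w_l)$. If $n=2m+1$, the elements of $I_m$ vanish on $\Gamma$. If $n=2m$, they restrict to multiples of $w^{-m}W$. This function has a critical point $w\ne0$, because $wW'-mW$ is nonconstant and does not vanish at zero. In both cases, (A.1) shows that $\zeta'(w)e^{\zeta(w)\cdot x}\in\mathcal R_m$ for some $w$. Thus $s\ge m$.

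We claim that the gradients of the elements of $I_{m+1}$ span $\mathbb C^2$ at every point. Off $\Gamma$, use $Q$, $\zeta_1Q$ and $\zeta_2Q$, which belong to $I_{m+1}$ because $m\ge2$. On $\Gamma$ we have $\nabla Q\ne0$, so it suffices to find an element with nonzero tangential derivative. Both $F=w^{-m-1}W$ and $wF$ are restrictions of elements of $I_{m+1}$. Their derivatives have no common zero, since the zeros of $W$ are simple. This proves the claim.

By the Nullstellensatz and Cramer's rule, the matrix of these gradients has a polynomial left inverse. Hence (A.1) gives $\mathcal R_{m+1}=\{0\}$. We conclude that $s=m=\lfloor n/2\rfloor$, and (E2) holds.

**Example A.3 (One dimension).** Let $d=1$, and let $\mathcal E$ satisfy (E0), with dimension $n\ge2$ and a Wronskian without zeros. Then (E1) holds, $m=n-1$, and $\mathcal R_{n-1}$ contains all smooth functions. Thus $s\in\{n-1,n\}$, and (E2) holds.

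The equation $A_ng=0$ is a nonsingular scalar differential equation of order $n-1$. Hence $s=n-1$ exactly when $\dim\mathcal R=n-1$. In that case the conditions $x^kg\in\mathcal R$, for $k=0,\dots,n-2$, successively impose at most one linear constraint each on $g\in\mathcal E$. A nonzero solution gives $\mathcal E=g\,\mathbb P_{n-1}$. The converse is clear. So $s=n-1$ for spaces of this form, and $s=n$ for all others.

## Appendix B. Proof of Lemma 3.4

The argument is the classical one for coercive systems; see Smith [11]. We use the Lions–Nečas lemma in the form given in [1]. On a bounded Lipschitz domain, for every integer $k$, a distribution $f$ with $\nabla f\in H^{k-1}$ belongs to $H^k$, and
$$\|f\|_k\lesssim\|\nabla f\|_{k-1}+\|f\|_{k-1}. \tag{B.1}$$

Write $A=A_{s+1}$. Its principal symbol is
$$\mathsf A(z,\zeta)\eta=\frac1{s!}\Pi_{s+1}(z)\big[(\eta\cdot\xi)(\zeta\cdot\xi)^s\big].$$
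Fix $z\in\overline\Omega$. By (E2), the $d\times d$ minors of $\mathsf A(z,\zeta)$ have no common complex zero other than $\zeta=0$. The Nullstellensatz and Cramer's rule give, for large $\mu$,
$$\zeta^\alpha I=\mathsf B_\alpha(\zeta)\mathsf A(z,\zeta)\qquad(|\alpha|=\mu),$$
with polynomial matrices $\mathsf B_\alpha$ homogeneous of degree $\mu-s$. Thus the linear map taking $D^\mu g(z)$ to the principal part of $D^{\mu-s}Ag(z)$ is injective.

Injectivity persists near $z$ and when $\mu$ increases. By compactness, one $\mu$ works on all of $\overline\Omega$. Applying a smooth left inverse gives an identity of differential operators
$$D^\mu g=\mathsf C\,D^{\mu-s}Ag+\sum_{t<\mu}\mathsf C_tD^tg, \tag{B.2}$$
with coefficients in $C^\infty(\overline\Omega)$. Repeated use of (B.1), followed by (B.2), yields
$$\|g\|_s\lesssim\|D^\mu g\|_{s-\mu}+\|g\|_{s-1}\lesssim\|Ag\|_0+\|g\|_{s-1}. \tag{B.3}$$

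If $Ag=0$ and $g\in H^k$, then (B.2) gives $D^\mu g\in H^{k+1-\mu}$, and so $g\in H^{k+1}$. The kernel of $A$ in $H^s(\Omega)^d$ therefore consists of smooth fields, and equals $\mathcal R_{s+1}=\mathcal R$. Since $H^s$ is compactly embedded in $H^{s-1}$, the usual contradiction argument removes the last term of (B.3) on a complement of $\mathcal R$. ∎
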